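# A short proof of strong convergence of a modified subgradient extragradient method for bilevel pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ghosh, Rehman and Zhao proved the strong convergence of an inertial subgradient extragradient method for a bilevel variational inequality with a split common fixed point constraint in real Hilbert spaces. Their upper-level operator is strongly monotone and Lipschitz. Their lower-level operator is pseudomonotone and Lipschitz, and its norm is weakly sequentially lower semicontinuous on the feasible set. The constraint involves demimetric mappings satisfying the demiclosedness principle. We give a short, self-contained proof of their theorem under the same assumptions, after correcting one misprinted index in the step size rule. The proof examines only the iterations at which the distance to the solution fails to drop by a prescribed amount. At those iterations, a single quadratic inequality yields both boundedness and convergence. No preliminary bound on the whole sequence and no auxiliary lemma on real sequences is needed.

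**Keywords and Phrases:** Subgradient extragradient method, bilevel variational inequality, pseudomonotone operator, demimetric mapping, split common fixed point problem.

**2020 Mathematics Subject Classification:** 65K15, 47H05, 47H10, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $A:\mathcal H\to\mathcal H$. The variational inequality problem (VIP) asks for a point of
$$\mathrm{VI}(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0\ \ \forall y\in C\}.$$
For $i=1,\dots,N$, let $\mathcal T_i$ be a bounded linear operator from $\mathcal H$ into a real Hilbert space $\mathcal H_i$, and let $S_i:\mathcal H_i\to\mathcal H_i$ have fixed point set $\mathrm{Fix}(S_i)$. The split common fixed point problem (SCFPP) asks for a point $z$ with $\mathcal T_iz\in\mathrm{Fix}(S_i)$ for every $i$. The common solutions of the two problems form the set
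$$\Omega=\mathrm{VI}(C,A)\cap\bigcap_{i=1}^N\mathcal T_i^{-1}\mathrm{Fix}(S_i).$$
When $A$ is pseudomonotone and $F:\mathcal H\to\mathcal H$ is strongly monotone, the bilevel pseudomonotone variational inequality problem (BPVIP) with the SCFPP constraint is:
$$\text{find }x^*\in\Omega\text{ such that }\langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in\Omega.\tag{1}$$

Thong et al. [14] treated (1) without the split constraint. They combined the subgradient extragradient method of Censor, Gibali and Reich [4] with Yamada's hybrid steepest descent method [17]. Eslamian and Kamandi [7] treated the split constraint alone, by an inertial method with a correction term. Ceng, Ghosh, Rehman and Zhao [3] merged the two schemes and proved that the resulting algorithm converges strongly to the solution of (1) [3, Theorem 3.8].

Their proof follows a well-established plan. A contraction estimate for $I-\sigma F$ shows that the iterates are bounded. Boundedness leads to two recursions for the squared error. Two cases are then settled, one by a lemma of Xu and Kim [16] and the other by a lemma of Maingé [11]. The shortest variant of this plan that we know uses the lemma of Saejung and Yotkaew [12]; see [2, Lemma 3.1] for a recent lemma of a similar kind. This moves the case distinction into a cited result but keeps the preparatory estimates. General convergence theorems for quasi-nonexpansive mappings, such as those of Aoyama and Kohsaka [1] and Gibali, Reich and Zalas [8], are also closely related.

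In this paper we prove the theorem of [3] directly, under its conditions (C1)–(C5), which are recalled in Section 3. From Hilbert space theory we use only the characterization of projections and basic facts on weak convergence. Banach's fixed point theorem is used once, for the existence of $x^*$. One index in the printed algorithm must be corrected to agree with the analysis in [3]; see Remark 3.1.

Section 2 collects the definitions. Section 3 contains the algorithm, the proof and a comparison with earlier arguments. Section 4 shows by an example that the correction is necessary.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. Bounded sequences in $\mathcal H$ have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. For a nonempty closed convex set $K$, the metric projection $P_Kx$ is the unique point of $K$ such that (see [9])
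$$\langle x-P_Kx,\,P_Kx-y\rangle\ge0\quad\forall y\in K.\tag{2}$$

**Definition 2.1.** A mapping $S:\mathcal H\to\mathcal H$ is called

(i) *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Sx-Sy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in\mathcal H$;

(ii) *pseudomonotone* if $\langle Sx,y-x\rangle\ge0$ implies $\langle Sy,y-x\rangle\ge0$ for all $x,y\in\mathcal H$;

(iii) *$\xi$-demimetric*, where $\xi<1$, if $\mathrm{Fix}(S)\ne\emptyset$ and every $p\in\mathrm{Fix}(S)$ satisfies
$$2\langle x-Sx,x-p\rangle\ge(1-\xi)\|x-Sx\|^2\quad\forall x\in\mathcal H.\tag{3}$$

We say that $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in\mathrm{Fix}(S)$.

The following form of Minty's lemma is classical (see [5]).

**Lemma 2.2.** *Let $A$ be continuous and pseudomonotone, and let $z\in C$. Then $z\in\mathrm{VI}(C,A)$ if and only if $\langle Ay,y-z\rangle\ge0$ for all $y\in C$.*

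*Proof.* Necessity follows from pseudomonotonicity. For sufficiency, replace $y$ by $z+t(y-z)$, divide by $t$ and let $t\downarrow0$. □

## 3. Main results and convergence analysis

The standing assumptions are those of [3].

**(C1)** $F:\mathcal H\to\mathcal H$ is $\eta$-strongly monotone and $\kappa$-Lipschitz.

**(C2)** $A:\mathcal H\to\mathcal H$ is pseudomonotone and $L$-Lipschitz, and $\|Au\|\le\liminf_n\|Au_n\|$ whenever $u_n\in C$ and $u_n\rightharpoonup u$.

**(C3)** Each $S_i$ is $\xi_i$-demimetric, and $I-S_i$ is demiclosed at zero.

**(C4)** Each $\mathcal T_i$ is a nonzero bounded linear operator with adjoint $\mathcal T_i^*$, and $\Omega\ne\emptyset$.

**(C5)** The numbers $\gamma_n\in[0,1)$, $\sigma_n\in(0,1)$ and $\varepsilon_n>0$ satisfy
$$0<\liminf_n\gamma_n\le\limsup_n\gamma_n<1,\qquad\sigma_n\to0,\qquad\sum_n\sigma_n=\infty,\qquad\frac{\varepsilon_n}{\sigma_n}\to0.$$

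---

**Algorithm 1** (see [3]).

*Initialization.* Choose $\lambda_1>0$, $\epsilon>0$, $\tau_1,\dots,\tau_N\ge0$, $\mu\in(0,1)$, $\alpha,\beta\in[0,1]$ and $x_0,x_1,w_0\in\mathcal H$. For $n=1,2,\dots$, perform the following steps.

*Step 1.* Choose $\alpha_n\in[0,\alpha]$ and $\beta_n\in[0,\beta]$ with $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n$ and $\beta_n\|w_{n-1}-x_{n-1}\|\le\varepsilon_n$. Put
$$w_n=x_n+\alpha_n(x_n-x_{n-1})+\beta_n(w_{n-1}-x_{n-1}).$$

*Step 2.* Put $y_n=P_C(w_n-\lambda_nAw_n)$ and $q_n=P_{C_n}(w_n-\lambda_nAy_n)$, where
$$C_n=\{y\in\mathcal H:\langle w_n-\lambda_nAw_n-y_n,\,y_n-y\rangle\ge0\}.$$

*Step 3.* Put $r_{n,i}=(I-S_i)\mathcal T_iq_n$ and $g_{n,i}=\mathcal T_i^*r_{n,i}$. Choose an index $i_n$ that maximizes $\|r_{n,i}\|$ and an index $j_n$ that minimizes it.

*Step 4.* Put $u_n=q_n-\tau_{n,i_n}g_{n,i_n}$ and $v_n=q_n-\tau_{n,j_n}g_{n,j_n}$. The step sizes $\tau_{n,i}$, $i\in\{i_n,j_n\}$, are bounded in $n$ and satisfy
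$$\epsilon\le\tau_{n,i}\le\frac{(1-\xi_i)\|r_{n,i}\|^2}{\|g_{n,i}\|^2}-\epsilon\quad\text{if }r_{n,i}\ne0,\tag{4}$$
with $\tau_{n,i}=\tau_i$ if $r_{n,i}=0$.

*Step 5.* Put $z_n=(1-\gamma_n)u_n+\gamma_nv_n$ and $x_{n+1}=z_n-\sigma_nFz_n$. With
$$D_n=\|w_n-y_n\|^2+\|y_n-q_n\|^2,\qquad E_n=2\langle Aw_n-Ay_n,\,q_n-y_n\rangle,$$
put $\lambda_{n+1}=\min\{\mu D_n/E_n,\lambda_n\}$ if $E_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.

---

**Remark 3.1.** Formula (5) of [3] has $\xi_{i_n}$ where (4) has $\xi_i$. This is a misprint: estimate (17) of [3] relies on (4) as written here, and Example 4.1 shows that the printed rule permits divergence. The two rules coincide when all the $\xi_i$ are equal, and in particular when $N=1$.

**Remark 3.2.** For a demimetric mapping $S$, the set $\mathrm{Fix}(S)$ consists exactly of the points $p$ satisfying (3), as the choice $x=p$ shows. It is therefore closed and convex. By Lemma 2.2 the same is true of $\mathrm{VI}(C,A)$, and hence of $\Omega$. For small $t>0$, the mapping $P_\Omega(I-tF)$ has Lipschitz constant $(1-2t\eta+t^2\kappa^2)^{1/2}<1$. By (2), its unique fixed point is the unique solution $x^*$ of (1).

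Applying (3) to $S_i$ at the points $\mathcal T_iq_n$ and $\mathcal T_ix^*$ gives
$$(1-\xi_i)\|r_{n,i}\|^2\le2\langle g_{n,i},\,q_n-x^*\rangle.\tag{5}$$
In particular, the denominator in (4) is nonzero. If $2\epsilon\le\min_i(1-\xi_i)/\|\mathcal T_i\|^2$, then $\tau_{n,i}=\epsilon$ always satisfies (4).

We measure the effect of Steps 2–4 by the single residual
$$R_n=D_n+\|g_{n,i_n}\|^2+\|g_{n,j_n}\|^2.$$

**Lemma 3.3.** *The sequence $\{\lambda_n\}$ has a positive limit, and there is $c>0$ such that*
$$\|z_n-x^*\|^2+cR_n\le\|w_n-x^*\|^2\quad\text{for all large }n.\tag{6}$$

*Proof.* By Lipschitz continuity, $E_n\le LD_n$, so $\lambda_n\ge\lambda_{n+1}\ge\min\{\lambda_n,\mu/L\}$. Thus $\{\lambda_n\}$ has a positive limit, and $\mu_n:=\mu\lambda_n/\lambda_{n+1}\to\mu$. Step 5 also gives $\lambda_nE_n\le\mu_nD_n$.

By (2), $x^*\in C\subset C_n$. The next three inequalities follow, in order, from (2) for $P_{C_n}$, from $q_n\in C_n$, and from Lemma 2.2:
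$$\begin{aligned}
\langle w_n-\lambda_nAy_n-q_n,\,q_n-x^*\rangle&\ge0,\\
\langle w_n-\lambda_nAw_n-y_n,\,y_n-q_n\rangle&\ge0,\\
\langle\lambda_nAy_n,\,y_n-x^*\rangle&\ge0.
\end{aligned}$$
Twice their sum is
$$\begin{aligned}
0&\le2\langle w_n-q_n,q_n-x^*\rangle+2\langle w_n-y_n,y_n-q_n\rangle+\lambda_nE_n\\
&=\|w_n-x^*\|^2-\|q_n-x^*\|^2-D_n+\lambda_nE_n.
\end{aligned}\tag{7}$$

For $i\in\{i_n,j_n\}$, (4) and (5) give $2\langle g_{n,i},q_n-x^*\rangle\ge(\tau_{n,i}+\epsilon)\|g_{n,i}\|^2$. Expanding the square, we get
$$\|q_n-\tau_{n,i}g_{n,i}-x^*\|^2\le\|q_n-x^*\|^2-\epsilon^2\|g_{n,i}\|^2.$$
Both inequalities are trivial if $r_{n,i}=0$. Convexity of $\|\cdot\|^2$ and (7) now yield
$$\|z_n-x^*\|^2+(1-\mu_n)D_n+\epsilon^2(1-\gamma_n)\|g_{n,i_n}\|^2+\epsilon^2\gamma_n\|g_{n,j_n}\|^2\le\|w_n-x^*\|^2.$$
The coefficients $1-\mu_n$, $\epsilon^2(1-\gamma_n)$ and $\epsilon^2\gamma_n$ have positive lower limits, which proves (6). □

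**Lemma 3.4.** *If $R_n\to0$ and $z_n\rightharpoonup z$ along a subsequence, then $z\in\Omega$.*

*Proof.* All indices below belong to this subsequence. Since the $\tau_{n,i}$ are bounded, $z_n-q_n\to0$. Hence $q_n\rightharpoonup z$ and $y_n\rightharpoonup z$. In particular, these sequences are bounded and $z\in C$.

By (5), $r_{n,i_n}\to0$, so $r_{n,i}\to0$ for every $i$ by the choice of $i_n$. As $\mathcal T_iq_n\rightharpoonup\mathcal T_iz$, condition (C3) gives $\mathcal T_iz\in\mathrm{Fix}(S_i)$.

Suppose that $z\notin\mathrm{VI}(C,A)$. Then $Az\ne0$, and Lemma 2.2 provides $y\in C$ with
$$\lim_n\langle Ay,y-y_n\rangle=\langle Ay,y-z\rangle<0.$$
Since $A$ is continuous and $\{y_n\}$ is bounded, the function $h\mapsto\langle A(y+h),y+h-y_n\rangle$ is continuous at $0$, uniformly in $n$. So there is $\rho>0$ such that, for all large $n$, it is negative on the ball $\|h\|\le\rho$. Pseudomonotonicity then forces $\langle Ay_n,y+h-y_n\rangle<0$ on this ball. Taking the supremum over $h$ and then using $y\in C_n$, we obtain
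$$\rho\|Ay_n\|\le\langle Ay_n,y_n-y\rangle\le\Big\langle Ay_n-Aw_n+\frac{w_n-y_n}{\lambda_n},\,y_n-y\Big\rangle.$$
The right side is at most $(L+1/\lambda_n)\|w_n-y_n\|\|y_n-y\|$, which tends to $0$. Thus $Ay_n\to0$, and (C2) gives $Az=0$, a contradiction. □

**Theorem 3.5** ([3, Theorem 3.8]). *Under (C1)–(C5), every sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to the unique solution $x^*$ of (1).*

*Proof.* Put
$$a_n=\|w_n-x^*\|,\qquad b_n=\|z_n-x^*\|,\qquad d_n=\|x_n-x^*\|.$$
Fix $\delta>0$ and let
$$J=\{n:\ d_{n+1}\ge d_n-\delta\sigma_n\}.$$
This set is infinite, because $d_n\ge0$ and $\sum_n\sigma_n=\infty$. By (6) and $\|w_n-x_n\|\le2\varepsilon_n=o(\sigma_n)$, all large $n\in J$ satisfy
$$b_n\le a_n\le d_{n+1}+2\delta\sigma_n.\tag{8}$$
For these $n$, since $x_{n+1}=z_n-\sigma_nFz_n$,
$$2\sigma_n\langle Fz_n,z_n-x^*\rangle-\sigma_n^2\|Fz_n\|^2=b_n^2-d_{n+1}^2\le2b_n(b_n-d_{n+1})\le4\delta\sigma_nb_n.$$
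By (C1), we have $\langle Fz_n-Fx^*,z_n-x^*\rangle\ge\eta b_n^2$ and $\|Fz_n\|^2\le2\kappa^2b_n^2+2\|Fx^*\|^2$. Dividing by $2\sigma_n$ therefore gives
$$(\eta-\kappa^2\sigma_n)\,b_n^2\le2\delta b_n+\langle Fx^*,x^*-z_n\rangle+\sigma_n\|Fx^*\|^2.\tag{9}$$

The right side of (9) is at most $(2\delta+\|Fx^*\|)b_n+\|Fx^*\|^2$, and $\sigma_n\to0$. Hence $\{b_n\}_{n\in J}$ is bounded, and $|d_{n+1}-b_n|\le\sigma_n\|Fz_n\|\to0$ along $J$. It follows from (8) that $a_n-b_n\to0$, and then from (6) that $R_n\to0$, both along $J$.

Let $b=\limsup_{n\in J}b_n$. Choose a subsequence of $J$ along which $b_n\to b$ and $z_n$ converges weakly, say to $z$. By Lemma 3.4, $z\in\Omega$. Passing to the limit in (9) and using (1), we get
$$\eta b^2\le2\delta b+\langle Fx^*,x^*-z\rangle\le2\delta b.$$
Thus $\limsup_{n\in J}d_{n+1}=b\le2\delta/\eta$.

Choose $m\in J$ such that $d_{n+1}\le3\delta/\eta$ for all $n\in J$ with $n\ge m$. Since $d_{n+1}<d_n$ for $n\notin J$, induction extends this bound to all $n\ge m$. As $\delta$ was arbitrary, $d_n\to0$. □

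**Remark 3.6.** The proof relates to earlier work as follows.

(i) The main simplification is the choice of $J$ together with inequality (9). This inequality is obtained without any boundedness assumption. It is used twice, first to bound the iterates on $J$ and then to bound their limiting error. It replaces the contraction estimate and boundedness induction of [3, Lemmas 2.6 and 3.6], the recursions (27)–(30) of [3], both lemmas on real sequences [3, Lemmas 2.8 and 2.9], and the two cases. Because $J$ is defined by unsquared distances, the inertial and correction terms cost only one triangle inequality.

(ii) The idea of examining indices without sufficient descent underlies the lemmas in [2, 11, 12]. It also appears in the classical analysis of subgradient methods with nonsummable step sizes [13]. Treating inertial terms as perturbations is likewise known; see [6].

(iii) Lemma 3.3 is a condensed form of the standard estimates in [3, 4, 7, 14].

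(iv) In Lemma 3.4, the idea of perturbing the test point comes from Vuong [15]. The alternative that a weak limit either satisfies Minty's inequality or is a zero of $A$ appears in Liu and Yang [10]. Using one fixed ball removes the auxiliary tolerances, indices and normalized vectors of [3, Lemma 3.7].

When $N=1$, we have $u_n=v_n=z_n$, so $\gamma_n$ plays no role and Algorithm 1 becomes Algorithm 2 of [3]. Theorem 3.5 therefore contains the second convergence theorem of that paper.

**Corollary 3.7** ([3, Theorem 3.11]). *Let $N=1$ and assume (C1)–(C5). Then every sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to the unique solution of the VIP for $F$ over $\{z\in\mathrm{VI}(C,A):\mathcal T_1z\in\mathrm{Fix}(S_1)\}$.*

## 4. A numerical illustration

The following exact computation justifies the correction in Remark 3.1.

**Example 4.1.** Let $N=2$, $\mathcal H=\mathcal H_1=\mathcal H_2=C=\mathbb R$, $A=0$ and $F=I$. Take
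$$\mathcal T_1=20I,\quad S_1=\tfrac9{10}I,\quad\xi_1=-19,\qquad\mathcal T_2=I,\quad S_2=0,\quad\xi_2=-1.$$
With $\gamma_n=\frac12$, $\sigma_n=\frac1{n+2}$ and $\varepsilon_n=\sigma_n^2$, conditions (C1)–(C5) hold and $\Omega=\{0\}$.

Choose $\alpha_n=\beta_n=0$, $\epsilon=\frac1{40}$ and $x_1=1$. Then $q_n=x_n$ and
$$r_{n,1}=2x_n,\qquad g_{n,1}=40x_n,\qquad r_{n,2}=g_{n,2}=x_n.$$
As long as $x_n\ne0$, we have $i_n=1$, $j_n=2$, $\tau_{n,1}=\frac1{40}$ and $u_n=0$. Hence
$$x_{n+1}=\tfrac12(1-\sigma_n)(1-\tau_{n,2})\,x_n.$$
Rule (4) requires $\epsilon\le\tau_{n,2}\le2-\epsilon$, and then $x_n\to0$. With $\xi_{i_n}$ in place of $\xi_i$, the upper bound becomes $20-\epsilon$. The choice $\tau_{n,2}=9$ is then allowed, and it gives $|x_{n+1}|\ge2|x_n|$ for all $n$.

## 5. Conclusions

Under (C1)–(C5), the strong convergence of Algorithm 1 follows from one descent estimate, one statement about weak limits, and the quadratic inequality (9). The proof of Theorem 3.5 uses the construction of $w_n$ and $z_n$ only through Lemmas 3.3 and 3.4 and the bound $\|w_n-x_n\|=o(\sigma_n)$. It therefore applies unchanged to any other construction with these three properties.

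## 6. List of abbreviations

(a) VIP: variational inequality problem.

(b) SCFPP: split common fixed point problem.

(c) BPVIP: bilevel pseudomonotone variational inequality problem.

## References

[1] K. Aoyama, F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl., 2014, 2014:17.

[2] P. Barros, V. Guigues, R. Behling, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451, 2026.

[3] L.C. Ceng, D. Ghosh, H. ur Rehman, X. Zhao, *Modified subgradient extragradient for bilevel pseudomonotone variational inequality with split common fixed point problem constraint*, Fixed Point Theory, **26**(2025), no. 2, 409-440.

[4] Y. Censor, A. Gibali, S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., **148**(2011), 318-335.

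[5] R.W. Cottle, J.C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl., **75**(1992), 281-295.

[6] Q.L. Dong, A. Gibali, D. Jiang, Y.C. Tang, *Bounded perturbation resilience of extragradient-type methods and their applications*, arXiv:1711.01937, 2017.

[7] M. Eslamian, A. Kamandi, *A novel method for hierarchical variational inequality with split common fixed point constraint*, J. Appl. Math. Comput., **70**(2024), 1837-1857.

[8] A. Gibali, S. Reich, R. Zalas, *Outer approximation methods for solving variational inequalities in Hilbert space*, Optimization, **66**(2017), 417-437.

[9] K. Goebel, S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, New York, 1984.

[10] H. Liu, J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl., **77**(2020), 491-508.

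[11] P.E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16**(2008), 899-912.

[12] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75**(2012), 742-750.

[13] N.Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.

[14] D.V. Thong, N.A. Triet, X.H. Li, Q.L. Dong, *Strong convergence of extragradient methods for solving bilevel pseudo-monotone variational inequality problems*, Numer. Algorithms, **83**(2020), 1123-1143.

[15] P.T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl., **176**(2018), 399-409.

[16] H.K. Xu, T.H. Kim, *Convergence of hybrid steepest-descent methods for variational inequalities*, J. Optim. Theory Appl., **119**(2003), 185-201.

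[17] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications (D. Butnariu, Y. Censor, S. Reich, eds.), North-Holland, Amsterdam, 2001, 473-504.
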